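# How Singular Can the Kernel Be? Minimax Rates for Bilevel Optimization Beyond the RKHS Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

In kernel bilevel optimization with a bounded kernel, the value function and its gradient can be estimated uniformly at the parametric rate $n^{-1/2}+m^{-1/2}$ from $n$ inner and $m$ outer samples. We determine how far boundedness can be weakened. For kernels whose rows are bounded in $L^r$, $1<r\le2$, and inputs with bounded but otherwise arbitrary densities, we find the minimax rates up to constants. With $b=1-1/r$, the value incurs the additional error $n^{-2b}+(nm)^{-b}$, and the gradient incurs $n^{-b}(\log n)^{-1/r}$. The parametric rate therefore survives exactly for $r\ge4/3$ and $r\ge2$, respectively. A Sobolev penalty of order $s$ in dimension $p$ has a reproducing kernel only when $p<2s$, yet the corresponding thresholds are $p\le8s$ and $p<4s$. The gradient rate is also the optimal accuracy for finding stationary points.

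## 1 Introduction

A bilevel problem evaluates an outer objective at the minimizer of an inner one, as in hyperparameter selection and instrumental variable regression. Generalization was first studied for finite-dimensional inner variables [1]. Following the functional viewpoint of [14], El Khoury, Pauwels, Vaiter and Arbel [6] treated
$$
\min_{\omega\in\Omega}\mathcal F(\omega):=L_{out}(\omega,h^\star_\omega)\quad\text{s.t.}\quad h^\star_\omega=\arg\min_{h\in\mathcal H}L_{in}(\omega,h),\tag{KBO}
$$
where $\mathcal H$ is a reproducing kernel Hilbert space (RKHS). Their Theorem 4.1 shows that, for $C^3$ losses and fixed regularization, plug-in estimators approximate $\mathcal F$ and $\nabla\mathcal F$ uniformly at the rate $n^{-1/2}+m^{-1/2}$.

That theorem needs no smoothness of the data distributions, but it needs a *bounded kernel*. The relaxation suggested in [6, Remark 2.1] still requires $K(x,x)<\infty$. This excludes the Dirichlet penalty $\int|\nabla h|^2$ in every dimension above one. There the population problem is well posed, while the empirical problem degenerates into spikes at the data points [13]. Later work [7, 8] treats other models, but only for squared losses and under regularity conditions on the regression functions. It leaves open whether the RKHS structure is a statistical necessity or only a requirement of the plug-in method.

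**Contributions.** We prove matching upper and lower bounds for kernels with $L^r$ rows and for Sobolev penalties. The parametric rate holds exactly in the following ranges.

| | $L^r$ kernels | $H^s$ in dimension $p$ |
|---|---|---|
| Plug-in estimators of [6] | $r=\infty$ | $p<2s$ |
| Best gradient estimator, $C^3$ losses | $r\ge2$ | $p<4s$ |
| Best value estimator | $r\ge4/3$ | $p\le8s$ |
| Best gradient estimator, $C^4$ losses | $r\ge4/3$ | $p\le8s$ |

Beyond these thresholds the rates have two features absent from [6]. The samples interact through a term $(nm)^{-b}$. Also, under the $C^3$ assumption, the gradient is polynomially harder than the value, with a rate that we determine including its logarithm.

**Organization of the paper.** Section 2 formulates the problem for singular kernels. Section 3 shows that plug-in estimation fails and describes a replacement. Section 4 gives the minimax rates, the proof strategy and the consequences for gradient methods. The appendices contain the proofs.

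## 2 Bilevel optimization with singular kernels

### 2.1 Problem formulation

Let $\mathcal X=\mathbb R^p/\mathbb Z^p$ with Lebesgue measure $\mu$, and let $\Omega=[-1,1]^d$. A kernel $K$ defines the operator $G\psi(x)=\int K(x,x')\psi(x')\,d\mu(x')$ and the space
$$
\mathcal H=G^{1/2}L^2(\mu),\qquad \|h\|_{\mathcal H}=\min\{\|\psi\|_2:h=G^{1/2}\psi\}.
$$
For continuous $K$ this is its RKHS. In general, the reproducing property survives in the form $\langle G\psi,h\rangle_{\mathcal H}=\int\psi h\,d\mu$. Given distributions $\mathbb P,\mathbb Q$ of $z=(x,y)\in\mathcal X\times\mathcal Y$ and a fixed $\lambda>0$, the objectives are those of [6]:
$$
L_{out}(\omega,h)=\mathbb E_{\mathbb Q}[\ell_{out}(\omega,h(x),y)],\qquad L_{in}(\omega,h)=\mathbb E_{\mathbb P}[\ell_{in}(\omega,h(x),y)]+\tfrac\lambda2\|h\|_{\mathcal H}^2 .
$$

**Assumptions.** Fix $\kappa,\rho\ge2$, $M\ge3$, $r\in(1,2]$ and $\beta\in\{3,4\}$.

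- **(A)** (Kernel). $K$ is measurable and symmetric, and $G$ is positive semidefinite.
- **(B$_r$)** (Integrability). $\sup_x\|K(x,\cdot)\|_{L^r(\mu)}\le\kappa$.
- **(C)** (Data). $\mathcal Y$ is a compact subset of a Euclidean space. Under $\mathbb P$ and $\mathbb Q$, the input $x$ has a density at most $\rho$.
- **(D$_\beta$)** (Regularity). Both losses are $C^\beta$ in $(\omega,v)$. Their derivatives of orders $0$ to $\beta$ are continuous and bounded by $M(1+v^2)$ on $\Omega\times\mathbb R\times\mathcal Y$.
- **(E)** (Convexity). $0\le\partial_v^2\ell_{in}\le M$.

**Remark 2.1.** The density bound and the growth conditions are additions to [6]. They compensate for the fact that elements of $\mathcal H$ may be unbounded and defined only almost everywhere. The densities may vanish, and neither they nor the conditional laws of $y$ need any smoothness. The upper bounds under (B$_r$) use no geometry, and hold for any known Borel probability measure $\mu$.

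### 2.2 Examples of singular kernels

**Sobolev penalties.** For an integer $s\ge1$, the choice $G=(I-\Delta)^{-s}$ gives $\mathcal H=H^s$. By Parseval's identity, the rows of $K$ are in $L^2$ when $p<4s$. For $p>2s$, the periodized Bessel kernel satisfies [17, Chapter V]
$$
0\le K(x,x')\le\bar K(x,x'):=C\operatorname{dist}(x,x')^{2s-p},\tag{1}
$$
where we set $K=0$ on the diagonal. Its rows are then in $L^r$ for all $r<p/(p-2s)$.

**Kernels with a fine scale.** Divide $\mathcal X$ into $k$ congruent cubes, called cells. Let $\varphi_j$ equal $1$ and $-1$ on the two halves of cell $j$, and $0$ elsewhere. The kernel
$$
K(x,x')=1+k^{1/r}\sum_{j=1}^k\varphi_j(x)\varphi_j(x')\tag{2}
$$
is bounded, so [6] applies to it. Its supremum grows with $k$, while its rows have $L^r$ norm at most $2$.

### 2.3 Implicit differentiation without point evaluations

For a function $\phi(z)$, write $\mathbb P\phi$ for its mean, and $[\phi]_{\mathbb P}(x)$ for $\mathbb E_{\mathbb P}[\phi\mid x]$ times the density of $x$. For an integrand $g(\omega,v,z)$ and functions $u_\omega$, we abbreviate $g(\omega,u_\omega(x),z)$ to $g(u)$. Fix a coordinate $l$ and define
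$$
A(v,w)=\partial^2_{\omega_l,v}\ell_{in}(v)+\partial_v^2\ell_{in}(v)\,w,\qquad B(v,w)=\partial_{\omega_l}\ell_{out}(v)+\partial_v\ell_{out}(v)\,w .
$$

**Proposition 2.2 (Total gradient).** *Under (A)–(E), the equations*
$$
\lambda h+G[\partial_v\ell_{in}(h)]_{\mathbb P}=0,\qquad \lambda w+G[A(h,w)]_{\mathbb P}=0\tag{3}
$$
*have unique solutions, with $h=h^\star_\omega$, and $\partial_l\mathcal F(\omega)=\mathbb QB(h,w)$. Both $\mathcal F$ and $\nabla\mathcal F$ are bounded and Lipschitz, uniformly over the class.*

The proof is in Appendix A.

## 3 Finite-sample approximation

We observe $n$ samples from $\mathbb P$ and $m$ from $\mathbb Q$, all independent. Put $b=1-1/r$ and $\delta_n=n^{-b}(\log n)^{-1/r}$, and define
$$
V_{n,m}=\frac1{\sqrt n}+\frac1{\sqrt m}+\frac1{n^{2b}}+\frac1{(nm)^b},\qquad D_{n,m}=\frac1{\sqrt n}+\frac1{\sqrt m}+\delta_n .
$$

### 3.1 Failure of the plug-in estimator

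The estimators of [6] are undefined for $H^s$ with $p\ge2s$. Even among bounded kernels, no finite $L^r$ norm controls them.

**Proposition 3.1.** *For all $n,m$ and $1<r<\infty$, the worst-case uniform errors of the plug-in value and gradient over the kernels (2) are at least $1/(1+\lambda)$.*

**Limits of existing results.** Estimators of smooth nonlinear functionals [2, 3, 5, 15] draw their rates from smoothness of a density or regression function, which we do not assume. The orthogonal hypergradient of [8] has a bias that is a product of errors, as ours does. It concerns unregularized least squares, where the inner solution is a conditional mean. Here the inner solution solves a nonlinear integral equation with rough, unknown coefficients.

**Relation to quadratic functionals.** If both losses are linear in $v$, the value is a bilinear form in $(\mathbb P,\mathbb Q)$ of the type studied in [2, 16]. Extrapolating those rates to negative Sobolev order suggests the term $n^{-2b}$. Our upper bound shows that nonlinearity costs nothing for the value. Our lower bound shows that it has a polynomial cost for the gradient.

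### 3.2 A corrected estimator

Replacing $K$ by $K/\lambda$, we take $\lambda=1$ in all upper bounds. We call a measurable integrand $g(\omega,v,z)$:

- *Lipschitz* if, for each $R$, it is bounded and Lipschitz in $(\omega,v)\in\Omega\times[-R,R]$, uniformly in $z$;
- *smooth* if $g$ and $\partial_vg$ are Lipschitz;
- *monotone* if it is smooth and $0\le\partial_vg\le M$.

For monotone $g$ and smooth $f$, define a solution $u$ and an adjoint $a$ by
$$
u+G[g(u)]_{\mathbb P}=0,\qquad a+G\xi=0,\qquad \xi:=[\partial_vg(u)\,a]_{\mathbb P}+[\partial_vf(u)]_{\mathbb Q}.\tag{4}
$$
Given pilot estimates $\bar u,\bar a$, put $\phi_0=g(\bar u)$, $\phi_1=\partial_vg(\bar u)\bar a$ and $\phi_2=\partial_vf(\bar u)$. Consider
$$
\begin{aligned}
\Theta_\omega={}&\mathbb Q[f(\bar u)-\bar u\phi_2]-\mathbb P[\bar u\phi_1]\\
&-(\mathbb P\otimes\mathbb P)[K(x,x')\phi_0(z)\phi_1(z')]-(\mathbb P\otimes\mathbb Q)[K(x,x')\phi_0(z)\phi_2(z')].
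\end{aligned}\tag{5}
$$
Our estimator replaces each occurrence of $\mathbb P$ or $\mathbb Q$ in (5) by the empirical measure of a separate block of data.

**Proposition 3.2 (Smooth functionals).** *Under (A)–(C), with the pilots of Lemma B.2, this estimator satisfies $\mathbb E\sup_\omega|\widehat\Theta_\omega-\mathbb Qf(u)|\le CV_{n,m}$.*

The proof is in Appendix B. The choice $g=\partial_v\ell_{in}$, $f=\ell_{out}$ estimates $\mathcal F$.

## 4 Minimax generalization bounds

### 4.1 Matching upper and lower bounds

Estimators know the kernel, the losses and the constants, but not the distributions. With suprema over instances satisfying (A)–(E), define
$$
\mathfrak R^{\rm val}=\sup_{K,\ell}\,\inf_{\widehat{\mathcal F}}\,\sup_{\mathbb P,\mathbb Q}\,\mathbb E\sup_{\omega\in\Omega}|\widehat{\mathcal F}(\omega)-\mathcal F(\omega)|\qquad(\beta=3).
$$
Define $\mathfrak R^{\rm grad}_\beta$ in the same way for estimating $\nabla\mathcal F$ under (D$_\beta$).

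**Theorem 4.1 (Integrable kernels).** *For $1<r\le2$ and all $n,m\ge2$,*
$$
\mathfrak R^{\rm val}\asymp V_{n,m},\qquad \mathfrak R^{\rm grad}_3\asymp D_{n,m},\qquad \mathfrak R^{\rm grad}_4\asymp V_{n,m},
$$
*with constants independent of $n$ and $m$.*

**Theorem 4.2 (Critical dimensions).** *Fix the kernel to be that of $H^s$, in place of (B$_r$).*

1. *If $p>4s$, the rates of Theorem 4.1 hold with $r=p/(p-2s)$, that is, $b=2s/p$.*
2. *If $p\le4s$, all three risks are of order $n^{-1/2}+m^{-1/2}$, with one exception. For $p=4s$, every $\epsilon>0$ and large $n$,*
$$
c\sqrt{\frac{\log\log n}{n}}\le\mathfrak R_3^{\rm grad}\le C_\epsilon\big(n^{-1/2+\epsilon}+m^{-1/2}\big).
$$

For the $H^1$ penalty, the plug-in estimator thus exists only in dimension one. The gradient is estimable at the parametric rate up to dimension three, and the value up to dimension eight.

**Role of the two samples.** When $b<1/4$, estimating the value to accuracy $\epsilon$ requires exactly $m\gtrsim\epsilon^{-2}$, $n\gtrsim\epsilon^{-1/(2b)}$ and $nm\gtrsim\epsilon^{-1/b}$. Inner samples can therefore partly replace outer ones. For the $C^3$ gradient, the whole cost of the singularity falls on the inner sample.

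**Role of smoothness.** A fourth derivative makes the gradient as easy as the value. Further derivatives do not help, because the lower bound $V_{n,m}$ uses polynomial losses. All hard instances for Theorem 4.1 have kernels of the form (2) and satisfy the assumptions of [6].

### 4.2 General proof strategy

**Step 1: smooth functionals.** Minimizing empirical residuals in (4) gives pilots with $L^2$ errors $n^{-b}$ and $n^{-b}+m^{-b}$. The bias of (5) is the product of these errors. The degenerate parts of its $U$-statistics have the same order.

**Step 2: the nonsmooth part of the gradient.** Up to a product of errors, $\nabla\mathcal F$ is the sum of two smooth functionals and a term $\mathbb P\Gamma(h^\star)$. Under (D$_3$), the integrand $\Gamma$ is only Lipschitz. We expand it in a Fourier series around the pilot and estimate each $e^{\mathrm ith^\star(x)}$ by a product over the sample. A suitable moment of this product is at most $\exp(C|t|^rn^{1-r})$. This is a small power of $n$ up to frequency $c/\delta_n$, which gives accuracy $\delta_n$.

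**Step 3: lower bounds.** Random signs on $n^2$ or $nm$ cells are invisible unless two samples share a cell, yet they shift the value. For the gradient, we use $n/\log n$ cells and two priors whose first $L-1$ moments agree, with $L\asymp\log n$. A loss oscillating at frequency $1/\delta_n$ separates them.

**Discussion.** Several ingredients are classical. Formula (5) is a nonlinear relative of Schwinger's variational principle [11] and of second-order influence corrections [15]. Random perturbations on cells follow [3]. Fourier approximation and moment matching for nonsmooth functionals come from [10]; see also [4]. Product estimators of exponentials are familiar in Monte Carlo methods [18]. For nonsmooth functionals, optimal estimation often enlarges the effective sample size to $n\log n$ [9]. Here it becomes $n(\log n)^{1/(r-1)}$.

### 4.3 Applications to bilevel gradient methods

Let $\mathcal G_\eta(\omega)=\eta^{-1}\big(\omega-\Pi_\Omega(\omega-\eta\nabla\mathcal F(\omega))\big)$ be the population gradient mapping.

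**Corollary 4.3 (Optimal stationarity).** *In the setting of Theorem 4.1 or Theorem 4.2(1), there is $\bar\eta\in(0,1]$ such that the following holds for $0<\eta\le\bar\eta$. Projected gradient descent with our gradient estimator satisfies*
$$
\mathbb E\min_{i<t}\|\mathcal G_\eta(\omega_i)\|\le C\big(\mathfrak R_\beta^{\rm grad}+(\eta t)^{-1/2}\big).
$$
*Conversely, every algorithm returning $\hat\omega\in\Omega$ has $\mathbb E\|\mathcal G_\eta(\hat\omega)\|\ge c\,\mathfrak R^{\rm grad}_\beta$ on some instance.*

## 5 Conclusion and perspectives

**Summary.** The parametric rate of [6] extends well beyond reproducing kernels, though not with the same estimator. It ends at $L^2$ kernels for the gradient and for stationarity, and at $L^{4/3}$ kernels for the value.

**Limitations and future work.** Our pilots search over a function class, and we make no claim of computational efficiency. The reference measure is known, and we do not track the dependence on $\lambda$ or $d$. At $p=4s$ we rule out the parametric rate for the $C^3$ gradient, but do not identify its exact order.

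# Appendices

**Roadmap.** Appendix A contains kernel and stability estimates. Appendices B and C prove the upper bounds. Appendix D proves the lower bounds and Proposition 3.1. Appendix E treats gradient methods.

**Notations.** The norms $\|\cdot\|_t$ and the product $\langle\cdot,\cdot\rangle$ refer to $\mu$. Constants $c,C$ depend only on the fixed parameters and the regularity constants of the integrands. The *uniform error* of an estimator is the expected supremum over $\Omega$ of its error. Subscripted $\varepsilon$'s are independent random signs.

In Appendices A–C, $\lambda=1$, and the kernel either satisfies (B$_r$) or is a Sobolev kernel with $p>4s$ and $r=p/(p-2s)$. We set $q=(1+r)/2$ and $K_T=K\mathbf 1\{|K|\le T\}$. The samples are split into a bounded number of blocks, whose sizes we still call $n$ and $m$. We assume both are large, since otherwise the zero estimator suffices.

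Besides symmetrization and standard concentration inequalities, we use four results.

- **Young's inequality.** If the rows of a symmetric kernel are bounded in $L^q$, then $G:L^t\to L^{t'}$ is bounded whenever $0\le1/t-1/t'\le1-1/q$.
- **Vector contraction [12].** Let $F_i$ be real-valued and $H_i$ vector-valued maps on a countable set, with $|F_i(\sigma)-F_i(\sigma')|\le\|H_i(\sigma)-H_i(\sigma')\|$. Then $\mathbb E\sup\sum_i\varepsilon_iF_i\le\sqrt2\,\mathbb E\sup\sum_{i,j}\varepsilon_{ij}(H_i)_j$.
- **Chaining.** Let $Z_\omega$ be polynomials of degree at most two in random signs, with $\mathbb EZ_0^2\le\sigma^2$ and $\mathbb E(Z_\omega-Z_{\omega'})^2\le\sigma^2\|\omega-\omega'\|^2$. Then $\mathbb E\sup_\Omega|Z_\omega|\le C\sigma$. This is Bonami's inequality followed by Kolmogorov's continuity theorem with a moment of order greater than $d$.
- **Jackson's theorem.** A $1$-Lipschitz function of period $P$ is uniformly within $CP/N$ of a trigonometric polynomial of degree at most $N$, obtained by convolution with a probability kernel.

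## A Preliminary Results

**Lemma A.1 (Kernel estimates).** *Uniformly in $x$ and $T>0$, we have $\|K(x,\cdot)\|_q\le C$ and*
$$
\mu(|K(x,\cdot)|>T)\le CT^{-r},\qquad\|(K-K_T)(x,\cdot)\|_1\le CT^{1-r},\qquad\|K_T(x,\cdot)\|_2^2\le CT^{2-r}.\tag{6}
$$
*If $x_i,\tilde x_j$ are independent with densities at most $\rho$, then*
$$
\mathbb E\Big(\sum_{i\le n}K(x,x_i)^2\Big)^{1/2}\le Cn^{1/r},\qquad\mathbb E\Big(\sum_{i\le n,\,j\le m}K(x_i,\tilde x_j)^2\Big)^{1/2}\le C(nm)^{1/r},\tag{7}
$$
$$
\mathbb E\int\Big(\sum_{i\le n}K(x,x_i)^2K(x_i,x')^2\Big)^{1/2}d\mu(x')\le Cn^{1/r}.\tag{8}
$$

*Proof.* Under (B$_r$), the first claims follow by comparison with $|K|^r$. In the Sobolev case, (1) gives the tail bound for both $K$ and $\bar K$. Integrating it gives the other bounds, since $1<q<r<2$.

Each sum in (7) has $N$ terms, with $N=n$ or $N=nm$. Splitting them at $T=N^{1/r}$ bounds the expectation by $(CNT^{2-r})^{1/2}+CNT^{1-r}\le CN^{1/r}$.

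Under (B$_r$), bound the $\ell^2$ norm in (8) by the $\ell^r$ norm. Jensen's inequality then gives $(n\rho\kappa^{2r})^{1/r}$. In the Sobolev case, $x_i$ is at distance at least $\operatorname{dist}(x,x')/2$ from $x$ or from $x'$. Hence
$$
\bar K(x,x_i)\bar K(x_i,x')\le C\bar K(x,x')\big(\bar K(x,x_i)+\bar K(x',x_i)\big).
$$
Apply (7) to $\bar K$ and integrate over $x'$. ∎

**Lemma A.2 (Linear stability).** *If $0\le W\le\rho M$, then $I+GW$ is invertible on $L^2$, and $\|\phi\|_t\le C\|(I+GW)\phi\|_t$ for $\phi\in L^2$ and $t\in\{2,\infty\}$.*

*Proof.* The inverse is $I-G^{1/2}(I+G^{1/2}WG^{1/2})^{-1}G^{1/2}W$, which settles $t=2$. If $\psi=(I+GW)\phi$, Young's inequality gives $\|\phi\|_{t'}\le\|\psi\|_\infty+C\|\phi\|_t$ for $0\le1/t-1/t'\le1-1/q$. Finitely many such steps lead from $2$ to $\infty$. ∎

For a large constant $C_0$, let $\mathcal C=\{G\psi:\|\psi\|_\infty\le C_0\}$. Its elements are defined at every point. Let $\mathcal U$ be the set of paths $\Omega\to\mathcal C$ that are $C_0$-Lipschitz in the supremum norm. Both sets are separable in that norm, because $G$ maps $L^{q/(q-1)}$ continuously into the bounded functions. Suprema over them may thus be taken over countable subsets.

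**Lemma A.3 (Nonlinear stability).** *The equations (4) have unique solutions, and $u,a\in\mathcal U$. For $u'\in L^2$ and $t\in\{2,\infty\}$,*
$$
\|u'-u\|_t\le C\|u'+G[g(u')]_{\mathbb P}\|_t.\tag{9}
$$

*Proof.* The functional $\mathbb P\int_0^{u(x)}g(\omega,v,z)\,dv+\frac12\|u\|_{\mathcal H}^2$ is continuous and strongly convex on $\mathcal H$. Its minimizer solves the first equation. Next,
$$
u'+G[g(u')]_{\mathbb P}=(I+GW')(u'-u),\qquad W'=\int_0^1[\partial_vg(u+\tau(u'-u))]_{\mathbb P}\,d\tau\in[0,\rho M].
$$
Lemma A.2 gives (9) and uniqueness. Taking $u'=0$ and $u'=u_{\omega'}$ shows that $u$ is bounded and Lipschitz in $\omega$. The version $u=-G[g(u)]_{\mathbb P}$ therefore lies in $\mathcal U$.

The adjoint equation is $(I+GW)a=-G[\partial_vf(u)]_{\mathbb Q}$ with $W=[\partial_vg(u)]_{\mathbb P}$. Its coefficient and right side are bounded and Lipschitz in $\omega$, so Lemma A.2 gives $a\in\mathcal U$. ∎

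Since $\xi+WG\xi=[\partial_vf(u)]_{\mathbb Q}$, we also have, for every $e\in L^2$,
$$
\langle(I+GW)e,\xi\rangle=\mathbb Q[\partial_vf(u)\,e].\tag{10}
$$

*Proof of Proposition 2.2.* Apply Lemma A.3 to $g=\partial_v\ell_{in}$, and then to $g=A(h,\cdot)$ for each coordinate $l$. The solutions $h$ and $w^{(l)}$ are bounded and Lipschitz in $\omega$. By Taylor's formula, $h_\omega+\sum_l(\omega'-\omega)_lw_\omega^{(l)}$ has residual $O(\|\omega'-\omega\|^2)$ in the equation for $h_{\omega'}$. By (9), $h$ is differentiable in the supremum norm, with partial derivatives $w^{(l)}$. The chain rule finishes the proof. ∎

## B Estimation of Smooth Functionals

Define $\widehat G_n\phi(x)=\frac1n\sum_iK_T(x,x_i)\phi(z_i)$ with $T=n^{1/r}$. Define $\widehat G_m$ likewise from the outer sample.

**Lemma B.1 (Maximal inequality).** *Let $\phi(\omega,v,v',z)$ be a Lipschitz integrand with two real arguments. For every $x$,*
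$$
\mathbb E\sup_{\omega\in\Omega,\ u,u'\in\mathcal C}\big|\widehat G_n\phi(u,u')(x)-G[\phi(u,u')]_{\mathbb P}(x)\big|^2\le Cn^{-2b}.
$$

*Proof.* By (6), the truncation bias is at most $CT^{1-r}=Cn^{-b}$. Let $Z$ be the supremum of the absolute centered process, and put $k_i=|K_T(x,x_i)|$. The Efron–Stein inequality gives
$$
\operatorname{Var}Z\le C\,\mathbb Ek_1^2/n\le CT^{2-r}/n=Cn^{-2b}.
$$
To bound $\mathbb EZ$, symmetrize and subtract the process at one fixed index. Apply vector contraction to the difference and to its negative, with $H_i=Ck_i(\omega,u(x_i),u'(x_i))$. This gives
$$
\mathbb EZ\le\frac Cn\,\mathbb E\Big[\Big(\sum_ik_i^2\Big)^{1/2}+\sup_{u\in\mathcal C}\sum_i\varepsilon_ik_iu(x_i)\Big].
$$
The last supremum equals $C_0\|\sum_i\varepsilon_ik_iK(x_i,\cdot)\|_1$. By Jensen's inequality in the signs, (7) and (8), we get $\mathbb EZ\le Cn^{1/r-1}=Cn^{-b}$. ∎

**Lemma B.2 (Pilots).** *There are estimators $\bar u,\bar a\in\mathcal U$ with*
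$$
\mathbb E\sup_\omega\|\bar u-u\|_2^2\le Cn^{-2b},\qquad\mathbb E\sup_\omega\|\bar a-a\|_2^2\le C(n^{-2b}+m^{-2b}).
$$

*Proof.* Fix a dense sequence in $\mathcal U$. Let $\bar u$ be its first element that minimizes $\sup_\omega\|u'+\widehat G_ng(u')\|_2$ up to $1/n$. Let $E$ be the largest $L^2$ distance between empirical and population residuals over $\Omega\times\mathcal C$. Integrating Lemma B.1 gives $\mathbb EE^2\le Cn^{-2b}$. Since $u\in\mathcal U$ has population residual zero, $\bar u$ has population residual at most $2E+1/n$. Now apply (9).

Choose $\bar a$ in the same way, using the residual
$$
a'+\widehat G_n\big(\partial_vg(\bar u)a'\big)+\widehat G_m\partial_vf(\bar u).
$$
Uniformly over $a'\in\mathcal U$, it differs from $(I+GW)(a'-a)$ by at most $C\|\bar u-u\|_2$ plus two deviations covered by Lemma B.1. Lemma A.2 concludes. ∎

*Proof of Proposition 3.2.* **Bias.** Put $e=\bar u-u$, $R=\bar u+G[g(\bar u)]_{\mathbb P}$ and $\bar\xi=[\phi_1]_{\mathbb P}+[\phi_2]_{\mathbb Q}$. Then $\Theta=\mathbb Qf(\bar u)-\langle R,\bar\xi\rangle$. Taylor's formula gives $R=(I+GW)e+G\varrho$ with $|\varrho|\le Ce^2$. By (10) and $G\xi=-a$,
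$$
\Theta-\mathbb Qf(u)=\mathbb Q[f(\bar u)-f(u)-\partial_vf(u)e]+\langle\varrho,a\rangle-\langle R,\bar\xi-\xi\rangle .
$$
This is at most $C\|e\|_2(\|e\|_2+\|\bar a-a\|_2)$ in absolute value. By Lemma B.2, its expected supremum is at most $C(n^{-2b}+(nm)^{-b})$.

**Sampling error.** Condition on the pilots. They lie in $\mathcal U$, so every factor in (5) other than $K$ is bounded and Lipschitz in $\omega$, pointwise in $z$. By symmetrization and chaining, the linear terms have uniform error at most $C(n^{-1/2}+m^{-1/2})$. For the last term, write
$$
\mathbb P_n\otimes\mathbb Q_m-\mathbb P\otimes\mathbb Q=(\mathbb P_n-\mathbb P)\otimes\mathbb Q+\mathbb P\otimes(\mathbb Q_m-\mathbb Q)+(\mathbb P_n-\mathbb P)\otimes(\mathbb Q_m-\mathbb Q).
$$
The first two pieces are again bounded Lipschitz empirical processes, since the rows of $K$ are bounded in $L^1$. For the third, we symmetrize in each sample, then apply chaining and (7). The resulting bound is
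$$
\frac4{nm}\,\mathbb E\sup_\omega\Big|\sum_{i,j}\varepsilon_i\varepsilon'_jK(x_i,\tilde x_j)\phi_0(z_i)\phi_2(\tilde z_j)\Big|\le\frac C{nm}\,\mathbb E\Big(\sum_{i,j}K(x_i,\tilde x_j)^2\Big)^{1/2}\le C(nm)^{-b}.
$$
The $\mathbb P\otimes\mathbb P$ term is identical, with two inner blocks. ∎

## C Estimation of the Gradient

Write $h=h^\star$, and let $\bar h$ be its pilot.

### C.1 Decomposition

Condition on $\bar h$. The integrand $A(\bar h,\cdot)$ is monotone and $B(\bar h,\cdot)$ is smooth, with deterministic constants. Let $\tilde w,\tilde a$ be the corresponding solution and adjoint in (4). Let $\bar w,\bar a$ be their pilots, computed from new blocks.

With $\tilde W=[\partial_v^2\ell_{in}(\bar h)]_{\mathbb P}$, subtracting the equations for $w$ and $\tilde w$ gives
$$
(I+G\tilde W)(w-\tilde w)=-G[A(h,w)-A(\bar h,w)]_{\mathbb P}.
$$
Hence $\|w-\tilde w\|_2\le C\|h-\bar h\|_2$. Applying (10) with $e=w-\tilde w$ yields the exact identity
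$$
\partial_l\mathcal F=\mathbb QB(\bar h,\tilde w)+\mathbb Q[B(h,w)-B(\bar h,w)]+\mathbb P\big[\tilde a\,(A(h,w)-A(\bar h,w))\big].
$$
Define the known integrands
$$
\Gamma_{out}(v)=B(v,\bar w)-B(\bar h,\bar w),\qquad\Gamma(v)=\bar a\,\big(A(v,\bar w)-A(\bar h,\bar w)\big).
$$
Replacing $w,\tilde a$ by $\bar w,\bar a$ in the last two terms costs at most $C\|h-\bar h\|_2(\|\bar w-w\|_2+\|\bar a-\tilde a\|_2)$. Thus, up to uniform error $CV_{n,m}$, the derivative $\partial_l\mathcal F$ equals
$$
\mathbb QB(\bar h,\tilde w)+\mathbb Q\Gamma_{out}(h)+\mathbb P\Gamma(h).\tag{11}
$$
Under (D$_3$), $\Gamma_{out}$ is smooth, so Proposition 3.2 estimates the first two terms. Under (D$_4$), $\Gamma$ is also smooth, and the same proposition with $\mathbb Q=\mathbb P$ estimates the third.

Under (D$_3$), $\Gamma$ is Lipschitz and $\Gamma(\bar h)=0$. If $r=2$, estimating the third term by zero costs at most $C\,\mathbb E\sup_\omega\|h-\bar h\|_2\le Cn^{-1/2}$. It remains to treat $r<2$.

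### C.2 The Lipschitz term

**Lemma C.1.** *If $r<2$, then $\mathbb P\Gamma(h)$ can be estimated with uniform error at most $C\delta_n$.*

*Proof.* The target is Lipschitz in $\omega$. It therefore suffices to estimate it on a grid of mesh $1/n$ and extend by nearest neighbors. We write $\tilde O$ for bounds up to powers of $\log n$.

**Reduction to a linear functional.** Take $T=(\log n)^{1/(r-1)}$. Split $G=G^{lo}+G^{hi}$, with kernels $K_T$ and $K-K_T$. For each $x$, the quantity
$$
h^{lo}(x):=-G^{lo}[\partial_v\ell_{in}(h)]_{\mathbb P}(x)
$$
is $T$ times a smooth functional of $h$, with constants independent of $x$. Proposition 3.2 estimates it by some $\hat h^{lo}(x)$ with uniform error at most $CTV_{n,n}$. The selection rule of Lemma B.2 makes this estimate jointly measurable in $x$ and the data. Set
$$
\zeta=-G^{hi}[\partial_v\ell_{in}(\bar h)]_{\mathbb P},\qquad h'=\hat h^{lo}+\zeta .
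$$
By (6) and symmetry, $G^{hi}$ has norm at most $C/\log n$ on $L^1$. Since $b<1/2$,
$$
\mathbb E\sup_\omega\|h'-h\|_1\le CTV_{n,n}+Cn^{-b}/\log n\le C\delta_n.\tag{12}
$$

**Fourier approximation.** Let $\sigma=n^{-b}\log n$. For each $(\omega,z)$, restrict $e\mapsto\Gamma(\omega,\bar h(x)+e,z)$ to $[-\sigma,\sigma]$ and extend it by reflection to a $4\sigma$-periodic function. The extension is $C$-Lipschitz and bounded by $C\sigma$. At $e=h(x)-\bar h(x)$, it differs from $\Gamma(h)$ by at most $C|e|\mathbf 1\{|e|>\sigma\}\le Ce^2/\sigma$.

Put $N=\lfloor c_0\sigma/\delta_n\rfloor=\tilde O(1)$, with $c_0>0$ fixed below. Jackson's theorem approximates the extension within $C\sigma/N\le C\delta_n/c_0$ by
$$
\gamma_z(e)=\sum_{|j|\le N}c_j(z)\exp(\mathrm it_je),\qquad|c_j|\le C\sigma,\qquad t_j=\frac{\pi j}{2\sigma},\qquad|t_j|\le\frac{2c_0}{\delta_n}.
$$
Using (12) and $n^{-2b}/\sigma\le\delta_n$, we obtain
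$$
\mathbb E\sup_\omega\big|\mathbb P\Gamma(h)-\mathbb P\gamma_z(h'-\bar h)\big|\le C\delta_n/c_0 .\tag{13}
$$

**Estimating the exponentials.** Condition on all data used so far and take a new inner block. The variables
$$
X_i(x)=-(K-K_T)(x,x_i)\,\partial_v\ell_{in}(\omega,\bar h(x_i),y_i)
$$
are independent with bounded mean $\zeta(x)$. For $|t|\le2c_0/\delta_n$, put $U_i=tX_i(x)/n$ and $\Pi_t(x)=\prod_i(1+\mathrm iU_i)$. Then
$$
\mathbb E\Pi_t(x)=(1+\mathrm it\zeta(x)/n)^n=e^{\mathrm it\zeta(x)}+\tilde O(n^{2b-1}).
$$
We have $|1+\mathrm iU|^q\le1+\min(U^2,|U|^q)$. As $q<r<2$, the tail bound in (6) gives $\mathbb E\min(U_i^2,|U_i|^q)\le C|t/n|^r$. Since $n^{1-r}\delta_n^{-r}=\log n$,
$$
\mathbb E|\Pi_t(x)|^q\le\exp(C|t|^rn^{1-r})\le n^{C(2c_0)^r},
$$
with $C$ independent of $c_0$. Let $\Lambda=n^{(1-2b)/4}$, and fix $c_0$ so that this bound is at most $\Lambda^{(q-1)/2}$. The clipped product $J_t=\Pi_t\min(1,\Lambda/|\Pi_t|)$ satisfies
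$$
\mathbb E|J_t-\Pi_t|\le\Lambda^{1-q}\,\mathbb E|\Pi_t|^q\le\Lambda^{-(q-1)/2}.
$$
Thus $|\mathbb EJ_t(x)-e^{\mathrm it\zeta(x)}|\le Cn^{-c}$. Define
$$
S_\omega(z)=\operatorname{Re}\sum_{|j|\le N}c_j(z)\exp\!\big(\mathrm it_j(\hat h^{lo}-\bar h)(x)\big)J_{t_j}(x).
$$
The conditional mean of $\mathbb PS_\omega$ differs from $\mathbb P\gamma_z(h'-\bar h)$ by at most $CN\sigma n^{-c}=o(\delta_n)$.

**Concentration.** To obtain $J_t$, one projects $\sum_i\log(1+\mathrm iU_i)$ onto the half-plane $\{\operatorname{Re}\le\log\Lambda\}$ and exponentiates. The map $U\mapsto\log(1+\mathrm iU)$ and the projection are $1$-Lipschitz. Hence $J_t$ is $\Lambda$-Lipschitz in each $U_i$.

The rows of $K$ are bounded in $L^1$, so changing one observation changes $\mathbb PS_\omega$ by at most $CN\sigma\Lambda t_N/n\le CN^2\Lambda/n$. By McDiarmid's inequality, the expected maximal deviation over the $O(n^d)$ grid points is
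$$
\tilde O(\Lambda n^{-1/2})=\tilde O(n^{-1/4-b/2})=o(\delta_n).
$$
Our estimator is the average of $S_\omega$ over one more inner block. Since $|S_\omega|\le CN\Lambda$, Hoeffding's inequality gives the same bound for this last sampling error. Together with (13), this proves the lemma. ∎

### C.3 Upper bounds in Theorems 4.1 and 4.2

Proposition 3.2 and (11) give $\mathfrak R^{\rm val},\mathfrak R_4^{\rm grad}\le CV_{n,m}$. With Lemma C.1, they give $\mathfrak R_3^{\rm grad}\le C(V_{n,m}+\delta_n)$.

It remains to check that $V_{n,m}\le CD_{n,m}$. We have $n^{-2b}\le C\delta_n$. If $m\ge n^{2b}$, then $(nm)^{-b}\le C\delta_n$. Otherwise $(nm)^{-b}\le n^{-b}\le m^{-1/2}$.

For Theorem 4.2(2), apply Theorem 4.1 with $r=2$ when $p<4s$, and with $r$ arbitrarily close to $2$ when $p=4s$. ∎

## D Lower Bounds

Here $\lambda>0$ is arbitrary, $\alpha=1/(1+\lambda)$ and $\vartheta=\partial_1\mathcal F(0)$. Labels lie in $\{-1,1\}$ and inputs are uniform unless stated otherwise.

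Call two priors on $(\mathbb P,\mathbb Q)$ an *$\epsilon$-pair* if:

- the resulting laws of the data are within total variation $1/2$;
- for some $\vartheta_0$, we have $\vartheta\le\vartheta_0-\epsilon$ under one prior and $\vartheta\ge\vartheta_0+\epsilon$ under the other.

Every test then errs with probability at least $1/4$ under one of the priors. So every estimator of $\vartheta$ has worst-case error at least $\epsilon/4$.

### D.1 Cell functions

For $k=J^p$ cells, we need functions $\varphi_j,\psi_j$ supported in cell $j$ and a number $\tau\le1$, $\tau\asymp k^{-b}$, such that
$$
G1=1,\qquad G\psi_j=\tau\varphi_j,\qquad|\varphi_j|,|\psi_j|\le1,\qquad\int\varphi_j=0,\qquad\int\varphi_j\psi_j\ge c/k .
$$
We also need $|\varphi_j|=1$ on at least three quarters of the cell. Symmetry of $G$ then gives $\int\psi_j=0$.

For the kernel (2), take $\psi_j=\varphi_j$ and $\tau=k^{-b}$. For $H^s$, fix a smooth mean-zero function compactly supported in the open unit cube. Choose it with modulus at most one, and equal to one on three quarters of the cube. Let $\varphi_j$ be its rescaled copies, and put $\psi_j=\tau(I-\Delta)^s\varphi_j$ with $\tau=cJ^{-2s}$. Then $|\psi_j|\le1$ for small $c$, and $\int\varphi_j\psi_j=\tau\|\varphi_j\|_{H^s}^2\ge c'/k$.

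Below, $k$ is the least $p$-th power above the stated threshold. For $\theta\in[-1,1]^k$, put $\Phi=\sum_j\theta_j\varphi_j$ and $\Psi=\sum_j\theta_j\psi_j$. For the inner loss $\frac12(v-y)^2$, substitution in (3) shows that
$$
\mathbb E_{\mathbb P}[y\mid x]=\alpha(\lambda\Psi+\tau\Phi)\quad\Longrightarrow\quad h^\star=\alpha\tau\Phi .\tag{14}
$$
This regression function takes values in $[-1,1]$.

### D.2 The rate $V_{n,m}$

Take $\ell_{in}=\frac12(v-y)^2$ and $\ell_{out}=\omega_1yv$. Then $\mathcal F(\omega)=\omega_1\vartheta$ with $\vartheta=\mathbb Q[yh^\star]$. Each pair below therefore bounds all three risks.

**The terms $m^{-1/2}$ and $n^{-1/2}$.** If labels are independent of inputs, then $\vartheta=\alpha\,\mathbb P[y]\,\mathbb Q[y]$. Set one mean to $1$. Let the other be $0$ or $c/\sqrt N$, where $N$ is the size of its sample. For small $c$, Pinsker's inequality gives the required pair. This argument uses only $G1=1$, so it applies in every dimension.

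**The term $(nm)^{-b}$.** Take $k\ge2nm$ and independent random signs $\theta_j$. Let $\mathbb P$ be as in (14). The two priors set $\mathbb E_{\mathbb Q}[y\mid x]=\pm\Phi$, so that $\vartheta=\pm\alpha\tau\int\Phi^2$ with $\int\Phi^2\ge3/4$.

With probability at least $1/2$, no cell contains both an inner and an outer input. On that event, flipping $\theta_j$ in the cells containing outer inputs shows that the conditional laws of the labels coincide. This is a $c\tau$-pair with $\tau\asymp(nm)^{-b}$.

**The term $n^{-2b}$.** Take $k\ge n^2$ and let all labels equal $1$. The inner density is either $W=1$, or $W=1+\Psi/2$ with independent random signs $\theta_j$. Every cell has mass $1/k$. The mixture density of the inputs equals one whenever they lie in distinct cells, an event of probability at least $1/2$. So the total variation is at most $1/2$.

By (3), the function $a=(1-h^\star)/\lambda$ solves $\lambda a+G(Wa)=G1$. Therefore
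$$
\frac{1-\vartheta}\lambda=\int a=\max_{f\in\mathcal H}\Big\{2\int f-\int Wf^2-\lambda\|f\|_{\mathcal H}^2\Big\}.
$$
For $W=1$ this equals $\alpha$. For $W=1+\Psi/2$, let $I_0=\int\Phi\Psi\in[c,1]$ and test with $f=G(\alpha-t\Psi)=\alpha-t\tau\Phi$. We have
$$
\int f=\alpha,\qquad\|f\|_{\mathcal H}^2=\alpha^2+t^2\tau I_0,\qquad\int Wf^2\le\alpha^2-\alpha t\tau I_0+t^2\tau^2 .
$$
Thus $\int a\ge\alpha+\tau(\alpha tI_0-t^2/\alpha)$. Taking $t=\alpha^2I_0/2$ gives $\int a\ge\alpha+\tau\alpha^3I_0^2/4$. This is a $c\tau$-pair with $\tau\asymp n^{-2b}$.

### D.3 The rate $\delta_n$

Take $k\ge n/\log n$ and $L=\lceil e^2\log n\rceil$. Let $\theta_j=S_j/L$, where the $S_j$ are independent $\mathrm{Binomial}(L,1/2)$ variables. They are conditioned to be all even under one prior and all odd under the other. The two laws share their moments of order below $L$, because $\sum_i(-1)^i\binom Lii^l=0$ for $l<L$. Let $\mathbb P$ be as in (14), and keep $\mathbb Q$ fixed.

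In a cell with fewer than $L$ inputs, the likelihood of the labels is a polynomial in $\theta_j$ of degree below $L$. Its two prior means agree. The total variation is therefore at most the probability that some cell receives $L$ or more inputs. That probability is at most
$$
k\Big(\frac{en}{kL}\Big)^L\le\frac n{\log n}\,e^{-L}\le\frac12 .
$$

Put $t=\pi L/(\alpha\tau)\ge1$, and choose
$$
\ell_{in}=\tfrac12(v-y)^2+t^{-3}\sin(t\omega_1)\sin(tv),\qquad\ell_{out}=v .
$$
These losses satisfy (D$_3$) and (E) with $M=3$, for every $t\ge1$. At $\omega=0$ the inner loss is quadratic, so (14) gives $th^\star=\pi\sum_jS_j\varphi_j$. The second equation in (3) becomes
$$
\lambda w+G\big(w+t^{-1}\cos(th^\star)\big)=0 .
$$
Integrating and using $G1=1$ gives
$$
\vartheta=\int w=-\frac\alpha t\int\cos(th^\star).
$$
On three quarters of each cell, the cosine equals $(-1)^{S_j}$. Its integral is thus at least $1/2$ under the even prior and at most $-1/2$ under the odd one. The priors form an $\alpha/(2t)$-pair, and
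$$
\frac1t\asymp\frac{(n/\log n)^{-b}}{\log n}=\delta_n .
$$
This completes the proofs of Theorem 4.1 and Theorem 4.2(1). ∎

### D.4 The critical dimension $p=4s$

Let $e_1,\dots,e_J$ be the first $J=\lfloor(\log n)/6\rfloor$ nonconstant real Fourier basis functions. Their eigenvalues under $G$ satisfy $g_j\asymp j^{-1/2}$. For $\theta\in\{-1,1\}^J$, set $\mathbb E_{\mathbb P}[y\mid x]=cn^{-1/2}\sum_j\theta_je_j$, which is bounded by $1/2$ for large $n$. The solution for the squared loss is
$$
h_\theta=cn^{-1/2}\sum_j\theta_j\frac{g_j}{\lambda+g_j}e_j .
$$

**Encoding in the gradient.** Put $t=n^{1/4}$. To each of the $4^J\le t$ pairs $\nu=(\theta,\theta')$, assign a point $\omega^\nu\in[-1,1]$, with spacings at least $1/t$. Choose a continuous $f_\nu$ with $|f_\nu|\le1$ and $\int f_\nu(h_\theta-h_{\theta'})\ge\frac12\|h_\theta-h_{\theta'}\|_1$. Let $\chi$ be smooth and supported in $(-1/2,1/2)$, with $\chi(0)=0$, $\chi'(0)>0$ and derivatives of orders $0$ to $3$ bounded by one.

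Append $x$ to the label, so that the loss may depend on it. Take $\ell_{out}=v$ and
$$
\ell_{in}=\tfrac12(v-y)^2+t^{-3}\cos(tv)\sum_\nu\chi\big(t(\omega_1-\omega^\nu)\big)f_\nu(x).
$$
Assumptions (D$_3$) and (E) hold. At $\omega_1=\omega^\nu$ the inner loss is quadratic, and the computation of D.3 gives
$$
\partial_1\mathcal F_\theta=\frac{\alpha\chi'(0)}t\int f_\nu\sin(th_\theta)=\alpha\chi'(0)\int f_\nu h_\theta+o(n^{-1/2}).
$$
Consequently, uniformly in $\theta,\theta'$,
$$
\sup_\omega\|\nabla\mathcal F_\theta-\nabla\mathcal F_{\theta'}\|\ge c\|h_\theta-h_{\theta'}\|_1-o(n^{-1/2}).\tag{15}
$$

**Bayes risk.** Draw $\theta$ uniformly, then the data, then an independent $\theta'$ from the posterior. By the triangle inequality, the Bayes risk is at least half the expectation of the left side of (15).

For small $c$, Pinsker's inequality shows that flipping one sign changes the law of the data by at most $1/2$ in total variation. Hence $\Pr(\theta_j\ne\theta'_j)\ge1/4$ for each $j$. With $Z=h_\theta-h_{\theta'}$, Parseval's identity gives $\mathbb E\|Z\|_2^2\ge c(\log J)/n$. Both sign vectors are uniform, so Khintchine's inequality gives $\mathbb E\|Z\|_4^4\le C((\log J)/n)^2$. By Hölder's inequality,
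$$
\mathbb E\|Z\|_1\ge\frac{(\mathbb E\|Z\|_2^2)^{3/2}}{(\mathbb E\|Z\|_4^4)^{1/2}}\ge c\sqrt{\frac{\log\log n}n}.
$$
This completes the proof of Theorem 4.2. ∎

### D.5 Proof of Proposition 3.1

Use the losses of D.2 with all labels equal to $1$, so that $\vartheta=\alpha$. Let $k\to\infty$ in (2). With probability tending to one, all inputs lie in distinct cells. The Gram matrix is then $\mathbf 1\mathbf 1^\top+k^{1/r}I$. The plug-in prediction at every outer input is $n/(n+n\lambda+k^{1/r})$, which tends to zero. Both uniform errors therefore tend to $\alpha$ in probability. ∎

## E Generalization for Bilevel Gradient Methods

*Proof of Corollary 4.3.* Let $L_{\mathcal F}\ge1$ bound the Lipschitz constant of $\nabla\mathcal F$ over the class, and put $\bar\eta=1/L_{\mathcal F}$.

**Upper bound.** This is the usual inexact-gradient argument, used also in [8]. Let $E$ be the supremum of the gradient error over $\Omega$, and put $d_i=(\omega_i-\omega_{i+1})/\eta$. The projection inequality and smoothness give
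$$
\mathcal F(\omega_{i+1})-\mathcal F(\omega_i)\le-\tfrac\eta2\|d_i\|^2+\eta E\|d_i\|\le-\tfrac\eta4\|d_i\|^2+\eta E^2 .
$$
Summing yields $\min_{i<t}\|d_i\|\le2E+C(\eta t)^{-1/2}$. Since $\|\mathcal G_\eta(\omega_i)-d_i\|\le E$, taking expectations proves the claim.

**Lower bound.** Take any $\epsilon$-pair from D.2, or from D.3 when $\beta=3$. Replace its outer loss by
$$
c_1\big(\ell_{out}-\vartheta_0\omega_1+\tfrac12L_{\mathcal F}\omega_1^2\big),
$$
with $c_1>0$ a constant small enough to preserve (D$_\beta$). The new value function depends only on $\omega_1$ and is convex. Under one prior, its derivative is at most $-c_1\epsilon$ for all $\omega_1\le0$. Under the other, it is at least $c_1\epsilon$ for all $\omega_1\ge0$.

The sign of $\hat\omega_1$ is a test between the priors. Under one of them, $\hat\omega_1$ therefore falls in the corresponding half-interval with probability at least $1/4$. On that event, $\|\mathcal G_\eta(\hat\omega)\|\ge\min(c_1\epsilon,1)$. Choosing the pair with the largest $\epsilon$ finishes the proof. ∎
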